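# A Short Proof of Local Optimality for the Entropy Barrier Method in Box-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Dang and Xu (2000) on the entropy barrier function for a quadratic program over a bounded box. When the Hessian of the objective has a negative diagonal, every limit point of local minimum points of the barrier function, as the barrier parameter tends to zero, is a local minimum point of the program. The proof uses only the first and second derivative tests in one variable. It removes the original assumption that the gradient is nonzero at the limit point, shows that the minimum is strict, and closes a gap in the original argument. Under the same condition on the diagonal, it also gives an explicit value of the barrier parameter below which any local minimum point of the barrier function rounds to a strict local minimum point of the program.

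**Key words:** Nonconvex Quadratic Programming, Box Constraints, Entropy, Barrier Function, Local Minimum, Strict Complementarity

## 1. Introduction

Minimizing a nonconvex quadratic function over a box is NP-hard, since the problem contains quadratic zero-one programming. One heuristic adds a multiple of an entropy term to the objective and tracks a local minimum point while the multiple is reduced to zero. This term occurs in the energy function of Hopfield (1984). The corresponding limit for neural networks was analyzed by Vidyasagar (1993, 1995), whose results exclude a set of input or bias vectors of measure zero.

Local optimality need not survive such a limit. Tseng and Ye (2002) gave nonconvex quadratic programs on which some interior-point algorithms fail to converge to a local minimum point. Karumanchi et al. (2025) proved exponential convergence of global minimum points for entropically penalized concave quadratic programs, but found that local minimum points of their reformulated problem may tend to a saddle point. For the entropy barrier on a box there is a positive result, Theorem 3 of Dang and Xu (2000). It states that if the Hessian of the objective has a negative diagonal, and the gradient of the objective is nonzero at the limit points, then the limit points of local minimum points of the barrier function are local minimum points of the problem. The only earlier proof we know is theirs. It shows that the limit is a vertex, determines the sign of a sum of limits of logarithmic terms, and then compares the linear and quadratic parts of the objective at interior points. That last comparison is not justified, as Example 1 below shows.

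In this paper we prove the theorem in a few lines, without the assumption on the gradient. The two derivative tests that we start from, and the deduction that the limit is a vertex, are those of Dang and Xu. The rest of their argument is replaced by one observation. For barrier parameter $\beta$, the second derivative test places the point within $O(\beta)$ of the vertex, so moving to the vertex changes the gradient by $O(\beta)$. The first derivative test makes every inward partial derivative at the point much larger than $\beta$. All these derivatives are therefore still positive at the vertex, which is then a strict local minimum point.

Section 2 contains the proof, its quantitative form, and the example. Section 3 gives a brief proof of the companion result of Dang and Xu on their iteration with exact line search and a fixed barrier parameter. Section 4 concludes. No proof relies on a cited result.

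## 2. Barrier Function

Let $Q=(q_{ij})$ be a symmetric $n\times n$ matrix, let $c\in R^n$, and let $l_i<u_i$, $i=1,\dots,n$, be finite. The problem is

$$
\min\ f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{subject to}\quad x\in B=\{x\mid l\le x\le u\}. \tag{2.1}
$$

For $\beta>0$, its barrier function is

$$
e(x,\beta)=f(x)+\beta p(x),\qquad p(x)=\sum_{i=1}^n\big((x_i-l_i)\ln(x_i-l_i)+(u_i-x_i)\ln(u_i-x_i)\big).
$$

With $0\ln0=0$, this function is continuous on $B$. We write $\partial_i$ for $\partial/\partial x_i$.

The substitution $x_i\mapsto l_i+u_i-x_i$ preserves $B$, $p$ and the diagonal of $Q$. Hence any given vertex of $B$ may be assumed to be $l$.

**THEOREM 1.** *Assume that $q_{ii}<0$ for all $i$. Let $\beta_k>0$ tend to zero, and let $x^k$ be a local minimum point of $e(\cdot,\beta_k)$ on $B$. Then every limit point $v$ of the sequence $x^k$ is a vertex of $B$ and a strict local minimum point of (2.1).*

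*Proof.* Let $x$ be a local minimum point of $e(\cdot,\beta)$ on $B$, and vary its $i$th coordinate alone. The derivative $\partial_if+\beta\ln\frac{x_i-l_i}{u_i-x_i}$ tends to $-\infty$ at $l_i$ and to $+\infty$ at $u_i$, so neither endpoint is a local minimum point. Thus $l_i<x_i<u_i$, the first derivative vanishes, and the second derivative $q_{ii}+\frac{\beta(u_i-l_i)}{(x_i-l_i)(u_i-x_i)}$ is nonnegative. That is,

$$
\partial_if(x)=\beta\ln\frac{u_i-x_i}{x_i-l_i}, \tag{2.2}
$$

$$
|q_{ii}|\,(x_i-l_i)(u_i-x_i)\le\beta\,(u_i-l_i). \tag{2.3}
$$

Pass to a subsequence with $x^k\to v$. By (2.3), $v$ is a vertex, and we may assume that $v=l$. Then $u_i-x_i^k\to u_i-l_i>0$ for every $i$, so (2.3) gives $x^k-v=O(\beta_k)$. Hence $\nabla f(v)=\nabla f(x^k)+O(\beta_k)$, and (2.2) yields

$$
\frac{\partial_if(v)}{\beta_k}=\ln\frac{u_i-x_i^k}{x_i^k-l_i}+O(1)\longrightarrow+\infty .
$$

Therefore $\partial_if(v)>0$ for every $i$. All partial derivatives of $f$ are then positive near $v$, while $y-v\ge0$ for every $y\in B$. By the mean value theorem, $f(y)>f(v)$ for all $y\in B\setminus\{v\}$ near $v$. □

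This theorem contains Theorem 3 of Dang and Xu (2000). Their assumption $Qv+c\neq0$ holds automatically: the proof shows that no component of $Qv+c$ vanishes.

Keeping the constants in the proof shows how small $\beta$ needs to be. Let

$$
a=\min_i|q_{ii}|,\qquad w=\min_i\,(u_i-l_i),\qquad M=\max_i\sum_{j=1}^n|q_{ij}|.
$$

**THEOREM 2.** *Assume that $q_{ii}<0$ for all $i$ and that*

$$
0<\beta<\frac{aw}{4}\exp\Big(-\frac{2M}{a}\Big).
$$

*Let $x$ be a local minimum point of $e(\cdot,\beta)$ on $B$, and let $v$ be obtained by rounding each coordinate of $x$ to a nearest bound. Then $\|x-v\|_\infty\le2\beta/a$, and $v$ is a strict local minimum point of (2.1).*

*Proof.* We may assume that $v=l$, so that $u_i-x_i\ge(u_i-l_i)/2$ for every $i$. By (2.3), $x_i-l_i\le2\beta/a$. By (2.2),

$$
\partial_if(v)\ge\partial_if(x)-M\|x-v\|_\infty\ge\beta\Big(\ln\frac{aw}{4\beta}-\frac{2M}{a}\Big)>0
$$

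for every $i$. The last two sentences of the preceding proof now apply. □

The bound on $\beta$ does not depend on $c$.

We now explain the gap mentioned in the introduction. The original proof establishes that $v$ is a vertex and that

$$
(x-v)^\top\nabla f(v)>0\quad\text{for every interior point $x$ of $B$}. \tag{2.4}
$$

It then infers that this linear term dominates $\frac12(x-v)^\top Q(x-v)$ near $v$. However, (2.4) allows some components of $\nabla f(v)$ to vanish, and $f$ decreases along the corresponding edges. The next example shows that this actually happens if the entropy is replaced by the logarithmic barrier.

**EXAMPLE 1.** On $B=[0,1]^4$, let

$$
f(x)=3(x_1x_2+x_1x_3+x_2x_3)+x_4-\tfrac12\sum_{i=1}^4x_i^2 .
$$

Here $Q$ is indefinite and its diagonal entries are all $-1$. The vertex $v=0$ has $\nabla f(v)=(0,0,0,1)^\top$, so it satisfies (2.4). It is not a local minimum point, because $f(s,0,0,0)=-s^2/2$.

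Nevertheless, $v$ is a limit of local minimum points of

$$
f(x)-\beta\sum_{i=1}^4\big(\ln x_i+\ln(1-x_i)\big)
$$

as $\beta\downarrow0$. This function is the sum of a function of $(x_1,x_2,x_3)$ and a function of $x_4$. For small $t>0$, take $\beta=5t^2(1-t)/(1-2t)$. The first summand is stationary at $(t,t,t)$. Its Hessian there is

$$
3J+\Big(\frac{\beta}{t^2}+\frac{\beta}{(1-t)^2}-4\Big)I,
$$

where $J$ is the $3\times3$ matrix of ones. This matrix is positive definite, since $\beta/t^2>5$. The second summand tends to $+\infty$ as $x_4\downarrow0$ and has derivative $\beta^2/(1-\beta)>0$ at $x_4=\beta$. It therefore has a local minimum point $r\in(0,\beta)$. Thus $(t,t,t,r)$ is a local minimum point of the sum, and it tends to $v$ as $t\downarrow0$.

A proof of Theorem 1 must therefore use a property of the entropy that the logarithmic barrier lacks. In our proof this property is the estimate $x^k-v=O(\beta_k)$. In the example the distance is of order $\sqrt\beta$.

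## 3. The Method

The other convergence result of Dang and Xu (2000), their Theorem 4, concerns the iteration used for a fixed $\beta>0$. It is independent of Section 2 and needs no condition on the diagonal of $Q$. Write $e(x)=e(x,\beta)$ and define

$$
d_i(x)=\frac{u_i+l_i\exp(\partial_if(x)/\beta)}{1+\exp(\partial_if(x)/\beta)},\qquad i=1,\dots,n.
$$

Starting from $y^0\in B$, the iteration takes $y^{j+1}$ to be a minimum point of $e$ on the segment from $y^j$ to $d(y^j)$.

This is an instance of the generalized conditional gradient method of Mine and Fukushima (1981); see also Bredies et al. (2009). The proof below is a standard argument for such methods, included for completeness.

**THEOREM 3.** *For fixed $\beta>0$, every limit point $y$ of the sequence $y^j$ is an interior point of $B$ with $\nabla e(y)=0$.*

*Proof.* The function $m(z)=\nabla f(y)^\top z+\beta p(z)$ is strictly convex on $B$, and its gradient vanishes at the interior point $d(y)$. So $d(y)$ is its unique minimum point.

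Since $e(y^j)$ is nonincreasing, for every $j$ and every $\mu\in[0,1]$ we have

$$
e(y)\le e(y^{j+1})\le e\big(y^j+\mu(d(y^j)-y^j)\big).
$$

Put $s=d(y)-y$ and let $y^j\to y$ along a subsequence. By continuity of $d$ and $e$, and then convexity of $p$,

$$
0\le e(y+\mu s)-e(y)\le\mu\big(m(d(y))-m(y)\big)+\tfrac12\mu^2s^\top Qs .
$$

Dividing by $\mu$ and letting $\mu\downarrow0$ gives $m(y)\le m(d(y))$. Hence $y=d(y)$ is interior, and $\nabla e(y)=\nabla m(y)=0$. □

## 4. Conclusions

For a quadratic objective on a bounded box whose Hessian has a negative diagonal, we have shown that local minimum points of the entropy barrier function accumulate only at strict local minimum points of the problem as the barrier parameter tends to zero. The proof consists of the two derivative tests (2.2) and (2.3) and one comparison of their orders of magnitude. It also gives an explicit threshold for rounding.

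As in the original theorem, the points $x^k$ are assumed to be local minimum points of the barrier function, whereas Theorem 3 guarantees only stationary points. The proofs of Theorems 1 and 2 use this assumption only through (2.2) and (2.3). Their conclusions therefore hold for all interior stationary points that satisfy the $n$ scalar inequalities (2.3).
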